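# The Price of Estimating the Posterior in Multi-Class Cost-Sensitive Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound how many weak learners can be saved by knowing the cost matrix during training. Fix the number of classes $K$ and the number of outputs $A$. For every distribution and pool of weak learners, there is a posterior estimate that reads $O(T\varepsilon^{-(1-1/K)}\log^2(1/\varepsilon))$ weak learners and comes within $\varepsilon$ of the best $T$-learner classifier, simultaneously for all cost matrices with entries in $[0,1]$. The standard potential argument gives exponent $2$.

For $T\ge 2A$, examples with decision stumps show that our exponent is optimal when $K=2$ or when a reject output is allowed. For class-weighted costs and $K\ge3$, the optimal exponent is $1-1/(K-1)$. For general square cost matrices it lies between these two values, and we leave its exact value open. The bounds concern the weak learners in the final model, not training time or sample size.

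## 1 Introduction

A boosted classifier pays for every weak learner that it evaluates. When some errors cost more than others, it is natural to spend this budget on the expensive ones.

Appel, Burgos-Artizzu and Perona [1] built their method, REBEL, on this idea. They contrast it with the *two-step* approach, which estimates the posterior first and applies the costs at test time. They argue that two-step training wastes weak learners on unimportant boundaries, and they support the argument with experiments at a fixed budget.

How large can the waste be? A posterior estimate must be ready for every cost matrix, and these form a family with about $K^2$ parameters. Each matrix might favor its own weak learners. Moreover, the best classifier within a budget need not resemble the minimum-risk classifier, so classifiers trained for nearby costs may disagree almost everywhere.

We show that a small selection of these classifiers nevertheless suffices to match all of them. This limits the advantage of REBEL, and of any improvement to it, over the best two-step model. We then construct examples that reach the limit.

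Our contributions, for fixed $K$ and $A$ and costs in $[0,1]$, are:

1. an upper bound of $O(\varepsilon^{-(1-1/K)}\log^2(1/\varepsilon))$ on the factor by which a two-step model must enlarge the budget (see Sec. 4)
2. a lower bound with the same exponent, for two classes or with one reject output (see Sec. 5)
3. the exact exponent $1-1/(K-1)$ for class-weighted costs and $K\ge3$, with the same lower bound for taxonomic costs (see Secs. 4 and 5)
4. a lower bound with exponent $3/5-o(1)$ for general $3\times3$ costs, obtained from incidence geometry (see Sec. 5)

The lower bounds hold for every budget $T\ge2A$.

## 2 Related Work

Costs can enter either during training or after it. Methods of the first kind include REBEL [1] and guess-averse boosting [4]. The second kind applies the minimum-risk rule to estimated probabilities [9]. Finocchiaro, Shah and Tambe [10] prove a strict gap between the two for binary linear models. We ask how much a model must grow to close such gaps.

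A posterior estimate that competes with a hypothesis class under many losses is called an *omnipredictor* [13]. Iterative constructions [12, 13, 19] rest on a potential argument. In our setting, adding a classifier that beats the current model by $\varepsilon$ lowers the conditional entropy of the label by $\Omega(\varepsilon^2)$. Hence $O(\varepsilon^{-2})$ classifiers suffice. Casacuberta et al. [5] show that order $\varepsilon^{-2}$ calls are necessary in a conditional multiaccuracy oracle model. Other work studies sample complexity [14, 16] and the number of linear scores [3].

Alternatively, one can combine classifiers trained for particular costs. For binary labels, Gibbs and Tibshirani [11] combine $O(1/\varepsilon)$ of them. Approximating the ROC convex hull [18] by a polygon [8] reduces the number to $O(\varepsilon^{-1/2})$, so the upper bound for $K=A=2$ is classical. The same argument on confusion matrices gives exponent $(K(A-1)-1)/2$, which is already $5/2$ for three classes.

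Our bounds differ from this work in three ways:

- the exponent is below $1$ for every $K$, and does not depend on $A$
- the upper bounds assume nothing about the distribution or the hypothesis class
- the lower bounds allow any training method and any way of combining weak learners

The proofs use barycentric spanners [2], offset symmetrization [15], and sampling in the style of Clarkson [6]. The $3\times3$ example uses a theorem of Pohoata [17].

## 3 Approach

In this section, we define the price of the two-step approach. Hidden constants may depend on $K$ and $A$, and $0<\varepsilon\le1/2$.

| **Notation** | |
|---|---|
| classes, outputs, probability simplex: | $[K]$, $\ [A]$ with $A\ge K\ge2$, $\ \Delta\subset\mathbb R^K$ |
| indicator vector, all-ones vector, logical indicator: | $\boldsymbol\delta_k$, $\ \mathbf 1$, $\ \mathbb 1(\cdot)$ |
| cost matrix, its column for output $a$: | $C=(c_{ya})\in[0,1]^{K\times A}$, $\ \mathbf c_a$ |
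| minimum risk at $\mathbf q\in\Delta$, first output attaining it: | $V_C(\mathbf q)\equiv\min_a\langle\mathbf c_a,\mathbf q\rangle$, $\ b_C(\mathbf q)$ |
| excess of output $a$ at $\mathbf q$: | $e_C(a,\mathbf q)\equiv\langle\mathbf c_a,\mathbf q\rangle-V_C(\mathbf q)$ |

The first $K$ outputs name the classes. Further outputs are actions such as rejecting the input.

Let $(\mathbf x,y)$ follow any distribution, for instance the empirical distribution of a training set. A classifier $h$ has risk $\mathcal R_C(h)\equiv\mathbb E\{c_{y\,h(\mathbf x)}\}$. Given a pool $\mathcal F$ of $\pm1$-valued weak learners, let $\mathcal H_T$ be the model of [1]:

$$h(\mathbf x)=\arg\max_a\Big\langle \mathbf a_0+\sum_{t=1}^T f_t(\mathbf x)\,\mathbf a_t,\ \boldsymbol\delta_a\Big\rangle,\qquad f_t\in\mathcal F,\quad \mathbf a_t\in\mathbb R^A .$$

A posterior estimate $\hat{\mathbf p}:\mathcal X\to\Delta$ is *$\varepsilon$-competitive* with a class $\mathcal H$ on a family $\mathcal C$ of cost matrices if

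$$\boxed{\ \mathcal R_C(b_C\circ\hat{\mathbf p})\ \le\ \inf_{h\in\mathcal H}\mathcal R_C(h)+\varepsilon\qquad\text{for all } C\in\mathcal C\ }\tag{1}$$

The competitor may choose different weak learners for each $C$, whereas $\hat{\mathbf p}$ is chosen once.

Let $N_{\mathcal C}(T,\varepsilon)$ be the least $N$ such that, for every distribution and pool, some function of at most $N$ weak learners is $\varepsilon$-competitive with $\mathcal H_T$ on $\mathcal C$. The price of the two-step approach is $N_{\mathcal C}(T,\varepsilon)/T$.

We single out two square families. *Class-weighted* costs have $c_{yk}=w_y\mathbb 1(y\ne k)$. *Taxonomic* costs are distances between the leaves of a tree with positive edge lengths.

## 4 Selecting Few Classifiers

**Theorem 1.** *For every distribution and every nonempty class $\mathcal H$, there is a posterior estimate that satisfies Eq. 1 and reads $\mathbf x$ only through $m$ members of $\mathcal H$, where:*

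*(a) $m=O\big(\varepsilon^{-(1-1/K)}\log^2(1/\varepsilon)\big)$ if $\mathcal C$ consists of all $K\times A$ cost matrices;*

*(b) $m=O\big(\varepsilon^{-(1-1/(K-1))}\log^3(1/\varepsilon)\big)$ if $A=K\ge3$ and $\mathcal C$ consists of the class-weighted costs.*

*The estimate is computed from the $m$ outputs by vector additions and look-up tables. For fixed $K$ and $A$, their total size is polynomial in $1/\varepsilon$.*

Taking $\mathcal H=\mathcal H_T$ gives $N_{\mathcal C}(T,\varepsilon)\le mT$.

The theorem is also a lower bound for cost-sensitive methods on each individual distribution. Suppose a two-step model needs $N$ weak learners to come within $2\varepsilon$ of the minimum risk for all costs. Then for some cost matrix, every classifier within $\varepsilon$ of the minimum risk reads $\Omega(N\varepsilon^{1-1/K}/\log^2(1/\varepsilon))$ weak learners. To see this, let $\mathcal H$ contain a smallest such classifier for each matrix.

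### Sharing Information Between Cost Matrices

We place a grid on $\mathcal C$ and choose a nearly optimal classifier $h_C$ for each grid matrix. A set $W$ of grid matrices defines the score

$$\mathbf H_W(\mathbf x)\equiv\sum_{C\in W}\mathbf c_{h_C(\mathbf x)}\in\mathbb R^K ,\tag{2}$$

where each column is taken from its own matrix $C$.

Suppose that many matrices are poorly served by the current model, and let $W$ be a random half of them. Revealing $\mathbf H_W$ helps the matrices in $W$ on average. It can help only by moving the posterior, which has just $K-1$ degrees of freedom. A move that helps many matrices in $W$ must therefore also help many outside $W$.

The remaining moves help only a few matrices each. We control them by a set of $O(r^{-d})$ *witness* matrices, which detects improvements down to size about $r$. Here $d=K-1$ in case (a) and $d=K-2$ in case (b). Up to logarithms, at most $r^{-d}+r/\varepsilon$ matrices can then fail to help one another. Balancing the terms gives exponent $d/(d+1)$. The proof is in Secs. S.1–S.4.

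## 5 Examples

**Theorem 2.** *Let $T\ge2A$ and let $\varepsilon$ be sufficiently small. The following bounds hold with decision stumps as weak learners, using only cost matrices with $c_{yy}=0$.*

*(a) If $A>K$ or $K=2$, and $\mathcal C$ consists of all $K\times A$ costs, then $N_{\mathcal C}(T,\varepsilon)=\Omega(T\varepsilon^{-(1-1/K)})$.*

*(b) If $A=K\ge3$, and $\mathcal C$ consists of the class-weighted costs or of the taxonomic costs, then $N_{\mathcal C}(T,\varepsilon)=\Omega(T\varepsilon^{-(1-1/(K-1))})$.*

*(c) If $\mathcal C$ consists of all $3\times3$ costs, then $N_{\mathcal C}(T,\varepsilon)=\Omega_\eta(T\varepsilon^{-3/5+\eta})$ for every $\eta>0$.*

Each example divides the input space into blocks, one for each of finitely many cost matrices. A block contains two nearby posteriors, and telling them apart takes about $T$ stumps. The distinction matters under the block's own matrix and under none of the others. For each of these matrices, $T$ stumps attain the minimum risk exactly. A two-step model must pay for every block.

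The difficulty is to pack many such pairs into the simplex without one matrix's decision boundary separating another's pair. A reject output permits a full lattice of dimension $K-1$. Class weights permit a lattice of dimension $K-2$. The proof is in Secs. S.5–S.8.

| Cost family | Lower exponent | Upper exponent |
|---|---|---|
| $K=2$ | $1/2$ | $1/2$ |
| all costs, $A>K$ | $1-1/K$ | $1-1/K$ |
| class-weighted, $K\ge3$ | $1-1/(K-1)$ | $1-1/(K-1)$ |
| taxonomic or all square costs, $K\ge3$ | $1-1/(K-1)$ | $1-1/K$ |
| all $3\times3$ costs | $3/5$ | $2/3$ |

Table 1: Exponents of $1/\varepsilon$ in the price of the two-step approach.

## 6 Discussion

Two questions remain. (1) What do these bounds say about particular algorithms? (2) Why is there a gap for square matrices?

(1) We compare the best models of each size. Theorem 2 does not assert that REBEL's greedy training finds the $T$-stump classifiers. Likewise, Theorem 1 does not assert that minimizing a logistic loss finds the small two-step model. Our construction evaluates risks exactly, trains polynomially many cost-sensitive classifiers, and keeps a few. Their outputs are combined nonlinearly.

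(2) With only $K$ outputs, a boundary between two decision regions generally contains a ray, which must avoid the other pairs of posteriors. This is a problem in incidence geometry. By the reduction in Sec. S.8, an upper exponent of $3/5$ for $3\times3$ costs would imply the $n^{-2/3+o(1)}$ bound of Cohen, Pohoata and Zakharov [7] for the minimal distance problem. We do not prove such an upper bound.

## 7 Conclusions

For fixed $K$ and $A$ and bounded costs, knowing the cost matrix saves at most a factor of about $\varepsilon^{-(1-1/K)}$ in weak learners, relative to a two-step model allowed excess risk $\varepsilon$. With a reject output and $T\ge2A$, this factor is attained up to logarithms. The motivation for estimating the minimum-risk class directly is therefore sound: the saving can be unbounded as $\varepsilon\to0$. It always grows more slowly than $1/\varepsilon$.

# Supplementary Materials

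All nets and Lipschitz constants refer to the $\ell_1$ norm. For $0<r\le1$, a $d$-dimensional face of $\Delta$ has an $r$-net of size $O(r^{-d})$. The excess $e_C(a,\mathbf q)=\max_b\langle\mathbf c_a-\mathbf c_b,\mathbf q\rangle$ is $1$-Lipschitz in $\mathbf q$ and lies in $[0,1]$ on $\Delta$.

For a finite-valued function $Z$ of $\mathbf x$, write

$$\mathbf p_Z\equiv\mathbb E\{\boldsymbol\delta_y\mid Z\},\qquad \mathcal R_C[Z]\equiv\mathbb E\{V_C(\mathbf p_Z)\}.$$

Thus $\mathcal R_C[Z]$ is the least risk of a classifier that reads only $Z$.

Every nonempty compact set in a space of dimension at most $K$ has a *spanner* [2]. This is a subset of at most $K$ elements that generates the whole set with coefficients in $[-1,1]$. To obtain one, choose a basis of the span from the set with largest absolute determinant, and apply Cramer's rule.

## S.1 Witness Sets

Call an output $a$ *$r$-optimal* for $C$ at $\mathbf q$ if $e_C(a,\mathbf q)\le r$. An *$r$-tie* of $C$ at $\mathbf q$ is a vector $\mathbf c_a-\mathbf c_b$ with both $a$ and $b$ $r$-optimal there.

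Let $\mathcal B$ be a finite set of cost matrices. A subset $D\subseteq\mathcal B$ is an *$r$-witness set* if the following holds at every $\mathbf q\in\Delta$. Each $0$-tie at $\mathbf q$ of a member of $\mathcal B$ is a combination, with coefficients in $[-2,2]$, of at most $K$ $r$-ties at $\mathbf q$ of members of $D$.

**Claim (1)**: Let $0<r\le1$.

(a) Every finite $\mathcal B$ has an $r$-witness set of size $O(r^{-(K-1)})$.

(b) Suppose $K\ge3$ and $\mathcal B$ consists of class-weighted costs with weights in $\frac1n\mathbb Z$, where $n\ge2$. Then it has one of size $O(r^{-(K-2)}\log n)$.

**Proof**:

(a) At each point of an $r/2$-net of $\Delta$, take a spanner of all the $r/2$-ties there of members of $\mathcal B$. For each chosen tie, put into $D$ one matrix that produces it there. A $0$-tie at $\mathbf q$ is an $r/2$-tie at the nearest net point. Every $r/2$-tie at that point is an $r$-tie at $\mathbf q$.

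(b) First take spanners of the $0$-ties at the $K$ vertices of $\Delta$. This handles the vertices.

For class weights, $e_C(a,\mathbf q)=\max_k w_kq_k-w_aq_a$. On all nonnegative vectors, this function is homogeneous, $1$-Lipschitz, and nondecreasing in $q_l$ for $l\ne a$.

For each pair $a\ne b$, choose a third class $l$ and an $r/2$-net of the face $q_l=0$. For each net point $\bar{\mathbf q}$, define

$$I_C\equiv\{t\ge0:\ e_C(a,\bar{\mathbf q}+t\boldsymbol\delta_l)\le r/2\ \text{ and }\ e_C(b,\bar{\mathbf q}+t\boldsymbol\delta_l)\le r/2\}.$$

These sets are initial segments of $[0,\infty)$, possibly empty. Scan $\mathcal B$ in order of decreasing $I_C$. Keep $C$ unless its vector $\mathbf c_a-\mathbf c_b$ is a combination of at most two previously kept vectors with coefficients in $[-2,2]$. Put all kept matrices into $D$.

The vectors $\mathbf c_a-\mathbf c_b=w_b\boldsymbol\delta_b-w_a\boldsymbol\delta_a$ lie in a copy of $\frac1n\mathbb Z^2\cap[-1,1]^2$. A kept vector either raises the rank of the kept set, or more than doubles its largest length (in rank one), or more than doubles its largest absolute determinant (in rank two). Nonzero lengths and absolute determinants lie in $[n^{-2},2]$. Each scan therefore keeps $O(\log n)$ matrices, and there are $O(r^{-(K-2)})$ scans.

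Now let $a\ne b$ be optimal for $C$ at a point $\mathbf q$ that is not a vertex. Write $\mathbf q=(1-q_l)(\mathbf q'+t\boldsymbol\delta_l)$ with $\mathbf q'$ in the face. In the scan for the net point nearest to $\mathbf q'$, we have $t\in I_C$. Hence $t\in I_{C'}$ for every earlier matrix $C'$, and so $a$ and $b$ are $r$-optimal for $C'$ at $\mathbf q$. Either $C$ was kept, or its tie is a permitted combination of the ties of such matrices. ∎

## S.2 Witnesses Control the Largest Improvement

**Claim (2)**: Let $D$ be an $r$-witness set for $\mathcal B\neq\emptyset$. Let $\mathbf q$ be a finitely supported random point of $\Delta$ with mean $\mathbf p$. Put $\phi_C(\cdot)\equiv e_C(b_C(\mathbf p),\cdot)$. Then

$$\mathbb E\Big\{\max_{C\in\mathcal B}\phi_C(\mathbf q)\Big\}\ \le\ 12AK^2\Big(r+\sum_{C\in D}\mathbb E\{\phi_C(\mathbf q)\}\Big).$$

**Proof**:

Consider the linear functions on the support of $\mathbf q$, with norm $\mathbb E|f|$. Take a spanner $f_1,\dots,f_k$ of the unit ball, and set $s\equiv\sum_j|f_j|$. Then $\mathbb E\{s(\mathbf q)\}\le K$. For every $\mathbf v\in\mathbb R^K$ and every support point $\mathbf u$,

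$$|\langle\mathbf v,\mathbf u\rangle|\le s(\mathbf u)\,\mathbb E|\langle\mathbf v,\mathbf q\rangle| .\tag{3}$$

Taking $\mathbf v=\mathbf 1$ shows that $s\ge1$. Define

$$\Psi\equiv\sum_{C\in D}\phi_C,\qquad \bar\Psi\equiv\mathbb E\{\Psi(\mathbf q)\},\qquad B(\mathbf u)\equiv\Psi(\mathbf u)+2s(\mathbf u)(r+\bar\Psi).$$

Fix a support point $\mathbf u$. Suppose that $a$ is $r$-optimal for some $C\in D$ at a point $(1-t)\mathbf p+t\mathbf u$, where $0\le t\le1$. Put $\mathbf v=\mathbf c_{b_C(\mathbf p)}-\mathbf c_a$. Then

$$\langle\mathbf v,\cdot\rangle\le\Psi\ \text{ on }\Delta,\qquad \langle\mathbf v,\mathbf p\rangle\le0,\qquad (1-t)\langle\mathbf v,\mathbf p\rangle+t\langle\mathbf v,\mathbf u\rangle\ge-r .$$

We show that $|\langle\mathbf v,\mathbf u\rangle|\le B(\mathbf u)$.

**Case (a)**: $\langle\mathbf v,\mathbf u\rangle\ge0$. The first inequality bounds it by $\Psi(\mathbf u)$.

**Case (b)**: $\langle\mathbf v,\mathbf u\rangle<0$ and $t\ge1/2$. The last two inequalities give $|\langle\mathbf v,\mathbf u\rangle|\le2r$.

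**Case (c)**: $\langle\mathbf v,\mathbf u\rangle<0$ and $t<1/2$. Now they give $|\langle\mathbf v,\mathbf p\rangle|\le2r$. Hence

$$\mathbb E|\langle\mathbf v,\mathbf q\rangle|=2\,\mathbb E\{\max(\langle\mathbf v,\mathbf q\rangle,0)\}-\langle\mathbf v,\mathbf p\rangle\le2\bar\Psi+2r,$$

and Eq. 3 applies.

It follows that every $r$-tie $\mathbf w$ of a member of $D$, anywhere on the segment $[\mathbf p,\mathbf u]$, satisfies $|\langle\mathbf w,\mathbf u\rangle|\le2B(\mathbf u)$. By the witness property, every $0$-tie $\mathbf w$ of a member of $\mathcal B$ on this segment satisfies $|\langle\mathbf w,\mathbf u\rangle|\le4KB(\mathbf u)$.

Take any $C\in\mathcal B$. Each output is optimal on a closed, possibly empty, subinterval of the segment, and these intervals cover it. So there is a chain of distinct outputs $a_0=b_C(\mathbf p),\dots,a_\ell=b_C(\mathbf u)$ whose consecutive intervals meet. Therefore

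$$\phi_C(\mathbf u)=\sum_{j=1}^{\ell}\langle\mathbf c_{a_{j-1}}-\mathbf c_{a_j},\mathbf u\rangle\le4AK\,B(\mathbf u).$$

Finally, $\mathbb E\{B(\mathbf q)\}\le3K(r+\bar\Psi)$. ∎

## S.3 Many Cost Matrices Must Help One Another

We treat both parts of Theorem 1 together. Let $n=\lceil4/\varepsilon\rceil$. In part (a), set $d=K-1$ and $L=1$. In part (b), set $d=K-2$ and $L=\log n$.

Let $\mathcal G$ be the set of matrices in $\mathcal C$ with entries in $\frac1n\mathbb Z$, so $|\mathcal G|\le(n+1)^{KA}$. For each $C\in\mathcal G$, choose $h_C\in\mathcal H$ with risk within $\varepsilon/4$ of the infimum.

Suppose that a finite-valued summary $Z$ and a number $g\in[\varepsilon/4,1]$ satisfy

$$\mathcal R_C[Z]\le\mathcal R_C(h_C)+g\qquad\text{for all } C\in\mathcal G.\tag{4}$$

Say that $U\subseteq\mathcal G$ *serves* $C$ if some $W\subseteq U$, possibly empty, satisfies

$$\mathcal R_C[Z,\mathbf H_W]\le\mathcal R_C(h_C)+0.9g .$$

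Enlarging $U$ preserves this property.

For any $W$, the posterior $\mathbf q=\mathbf p_{Z,\mathbf H_W}$ satisfies $\langle\mathbf H_W,\mathbf q\rangle\ge\sum_{C\in W}V_C(\mathbf q)$ pointwise, by Eq. 2. Hence

$$\sum_{C\in W}\mathcal R_C(h_C)=\mathbb E\langle\mathbf H_W,\boldsymbol\delta_y\rangle=\mathbb E\langle\mathbf H_W,\mathbf q\rangle\ge\sum_{C\in W}\mathcal R_C[Z,\mathbf H_W].\tag{5}$$

In particular, $\{C\}$ serves $C$.

**Claim (3)**: If no $C\in\mathcal B\subseteq\mathcal G$ is served by $\mathcal B\setminus\{C\}$, then $|\mathcal B|=O(g^{-d/(d+1)}L\log n)$.

**Proof**:

Set $r=g^{1/(d+1)}$. Claim (1) gives an $r$-witness set $D$ for $\mathcal B$ with $|D|=O(r^{-d}L)$. Put $\mathcal B'=\mathcal B\setminus D$ and $M'=|\mathcal B'|$. We may assume $M'>0$.

Let $W$ be a uniformly random subset of $\mathcal B'$, independent of $(\mathbf x,y)$. Put $\mathbf p=\mathbf p_Z$ and, for each value of $W$, put $\mathbf q=\mathbf p_{Z,\mathbf H_W}$. Given $Z$ and $W$, the mean of $\mathbf q$ is $\mathbf p$. Define $\phi_C$ as in Claim (2). For fixed $W$,

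$$\mathbb E\{\phi_C(\mathbf q)\}=\mathcal R_C[Z]-\mathcal R_C[Z,\mathbf H_W].$$

No member of $\mathcal B\setminus W$ is served by $W$, and no member of $\mathcal B$ is served by the empty set. Together with Eqs. 4 and 5, respectively, these facts give

$$\mathbb E\{\phi_C(\mathbf q)\}\le0.1g\quad(C\in\mathcal B\setminus W),\qquad\sum_{C\in W}\mathbb E\{\phi_C(\mathbf q)\}\ge0.9g|W| .\tag{6}$$

For $\mathbf u\in\Delta$, define

$$S(\mathbf u)\equiv\sum_{C\in W}\phi_C(\mathbf u)-3\sum_{C\in\mathcal B'\setminus W}\phi_C(\mathbf u),\qquad\mu(\mathbf u)\equiv\max_{C\in\mathcal B}\phi_C(\mathbf u).$$

Averaging Eq. 6 over $W$ gives the first inequality below. Claim (2), applied given $Z$ and $W$, gives the second, because $D$ is disjoint from $W$:

$$\mathbb E\{S(\mathbf q)\}\ge0.3gM',\qquad\mathbb E\{\mu(\mathbf q)\}\le12AK^2(r+0.1g|D|).\tag{7}$$

We next bound $S$ uniformly in $\mathbf u$. Fix $Z$, so that the functions $\phi_C$ are fixed. By convexity, $\frac12(e^{t/2}+e^{-3t/2})\le1$ for $t\in[0,1]$. For any fixed $\mathbf u$ with $\mu(\mathbf u)>0$, independence therefore gives

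$$\mathbb E_W\Big\{\exp\Big(\frac{S(\mathbf u)}{2\mu(\mathbf u)}\Big)\Big\}\le1 .$$

Thus $\Pr_W\{S(\mathbf u)>\Lambda\mu(\mathbf u)\}\le e^{-\Lambda/2}$ for every $\Lambda>0$. This also holds when $\mu(\mathbf u)=0$.

Let $\eta=g/100$, let $\mathcal Q$ be an $\eta$-net of $\Delta$, and set $\Lambda=2\ln(|\mathcal Q|/\eta)=O(\log n)$. With probability at least $1-\eta$, we have $S\le\Lambda\mu$ on all of $\mathcal Q$. The function $S-\Lambda\mu$ is $(3M'+\Lambda)$-Lipschitz and never exceeds $M'$. Hence

$$\mathbb E_W\Big\{\sup_{\mathbf u\in\Delta}\big(S(\mathbf u)-\Lambda\mu(\mathbf u)\big)\Big\}\le(4M'+\Lambda)\eta .$$

The supremum allows us to substitute $\mathbf u=\mathbf q$, although $\mathbf q$ depends on $W$. Averaging over $Z$ and using Eq. 7,

$$0.26\,gM'\le\Lambda\big(12AK^2(r+0.1g|D|)+0.01g\big).$$

Therefore $|\mathcal B|=O(\Lambda(1+|D|+r/g))$. The claim follows from $r/g=r^{-d}=g^{-d/(d+1)}$. ∎

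## S.4 Proof of Theorem 1

**Claim (4)**: Under Eq. 4, some $U\subseteq\mathcal G$ of size $O(g^{-d/(d+1)}L\log^2n)$ serves every member of $\mathcal G$.

**Proof**:

Let the positive integer $M$ be the bound in Claim (3). Draw $2M$ matrices independently and uniformly from those not yet served. Call a draw *bad* if the other draws do not serve it.

A matrix serves itself, so the bad draws are distinct. None of them is served by the other bad draws, so there are at most $M$. By symmetry, the last draw is bad with probability at most $1/2$.

Thus some choice of $2M-1$ matrices serves at least half of the remaining ones. Repeat at most $1+\log_2|\mathcal G|=O(\log n)$ times and take the union. ∎

**Claim (5)**: Under Eq. 4, there is a summary $Z'$ that satisfies Eq. 4 with $0.95g$ in place of $g$. It is computed from $Z$ and $(h_C)_{C\in U}$, and takes polynomially many values in $1/\varepsilon$.

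**Proof**:

List $\mathcal G$ as $C_1,\dots,C_J$. By Claim (4), each $C_j$ has a classifier $\tilde h_j$ with risk at most $\mathcal R_{C_j}(h_{C_j})+0.9g$ that reads only $Z$ and one score $\mathbf H_W$ with $W\subseteq U$.

Set $\theta=g/(20J)$, and let $Q_0\in\Delta$ be constant. Let $Q_j$ be the posterior given $(Q_{j-1},\tilde h_j)$, rounded to a $\theta$-net of $\Delta$. Since the excess is $1$-Lipschitz, every $C$ satisfies

$$\mathcal R_C(b_C\circ Q_j)\le\mathcal R_C[Q_{j-1},\tilde h_j]+\theta\le\min\big\{\mathcal R_C(b_C\circ Q_{j-1}),\ \mathcal R_C(\tilde h_j)\big\}+\theta .$$

The total rounding loss is at most $J\theta=0.05g$, so $Z'=Q_J$ works. It takes $O(\theta^{-(K-1)})$ values. ∎

To prove Theorem 1, start with constant $Z$ and $g=1$. Apply Claims (4) and (5) until $g\le\varepsilon/4$. The numbers of classifiers used are bounded by a geometric series, so

$$m=O\big(\varepsilon^{-d/(d+1)}L\log^2n\big).$$

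Output $\hat{\mathbf p}=\mathbf p_Z$ for the final $Z$. Any $C\in\mathcal C$ is entrywise within $\varepsilon/8$ of some $C'\in\mathcal G$. Hence

$$\mathcal R_C(b_C\circ\hat{\mathbf p})=\mathcal R_C[Z]\le\mathcal R_{C'}(h_{C'})+\tfrac{3}{8}\varepsilon\le\inf_{h\in\mathcal H}\mathcal R_C(h)+\tfrac34\varepsilon .$$

There are $O(\log n)$ stages, each with $O(J)$ sums and tables. Each score $\mathbf H_W$ takes at most $(mn+1)^K$ values, and each summary takes polynomially many. This gives the stated size. ∎

## S.5 From Pairs of Posteriors to Decision Stumps

An *$(M,\rho)$-configuration* in $\mathcal C$ consists of matrices $C_1,\dots,C_M\in\mathcal C$ and posteriors $\mathbf p^{j,+},\mathbf p^{j,-}$ for $j\in[M]$, such that:

1. for $i\ne j$, some output $a_{ij}$ is optimal for $C_i$ at both $\mathbf p^{j,+}$ and $\mathbf p^{j,-}$;
2. for each $i$, every output has excess at least $\rho$ for $C_i$ at one of $\mathbf p^{i,+}$ and $\mathbf p^{i,-}$.

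**Claim (6)**: If such a configuration exists, $T\ge2A$, and $\varepsilon\le\rho/(4M)$, then $N_{\mathcal C}(T,\varepsilon)\ge MT/4$, already for stumps.

**Proof**:

Let $a_{ii}$ and $a_i^+$ be optimal for $C_i$ at $\mathbf p^{i,-}$ and $\mathbf p^{i,+}$, respectively. Put $T'=T-A\ge T/2$. Draw $(j,t,\sigma)$ uniformly from $[M]\times[T']\times\{+,-\}$, and draw the label from $\mathbf p^{j,\sigma}$. The input has the binary coordinates

$$u_{i,a}=\mathbb 1(a_{ij}=a),\qquad v_{i,t'}=\mathbb 1(j=i,\ t=t',\ \sigma=+),$$

for $i\in[M]$, $a\in[A]$ and $t'\in[T']$. The score

$$\sum_{a=1}^A u_{i,a}\,\boldsymbol\delta_a+2\sum_{t'=1}^{T'}v_{i,t'}\,\boldsymbol\delta_{a_i^+}$$

uses $T$ stumps and always selects an optimal output for $C_i$. So $\mathcal H_T$ attains the minimum risk for every $C_i$.

Suppose a model reads fewer than $MT/4\le MT'/2$ stumps. For some $i$, it then ignores $v_{i,t}$ for more than $T'/2$ values of $t$. For each such $t$, it gives the same output on $(i,t,+)$ and $(i,t,-)$. By property 2, this adds at least $\rho/(2MT')$ to its excess risk under $C_i$. Other inputs contribute nonnegative excess, so the total exceeds $\rho/(4M)$. ∎

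In particular, suppose that configurations with $M=\Theta(n^d)$ and $\rho=\Omega(1/n)$ exist for all large $n$. Choosing $n$ to be a small multiple of $\varepsilon^{-1/(d+1)}$ gives

$$N_{\mathcal C}(T,\varepsilon)=\Omega\big(T\varepsilon^{-d/(d+1)}\big).\tag{8}$$

## S.6 Costs with a Reject Output

**Claim (7)**: If $A>K$ or $K=2$, there are configurations with $M=\Theta(n^{K-1})$ and $\rho=\Omega(1/n)$.

**Proof**:

Take $A=K+1$, since further outputs can duplicate the last one. Index the configuration by the positive integer vectors $\mathbf z\in\mathbb Z^K$ with sum $n$. There are $\binom{n-1}{K-1}$ of them. Put

$$\mathbf p^{\mathbf z,\pm}=\frac1n\Big(\mathbf z\pm\frac14\big(\boldsymbol\delta_1-\tfrac1K\mathbf 1\big)\Big),\qquad\boldsymbol\tau=\frac1n\Big(\mathbf z+\frac12(\mathbf 1-\boldsymbol\delta_1)\Big).$$

Define $C_{\mathbf z}$ by

$$c_{yk}=\tfrac12\big(\mathbb 1(y\ne k)+\tau_k-\tau_y\big)\quad(k\le K),\qquad c_{y,K+1}=\tfrac12(1-\tau_y).$$

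Since $0<\tau_k<1$, the entries lie in $[0,1]$, and $c_{yy}=0$.

At a posterior $\mathbf p$, give class $k$ the score $n(p_k-\tau_k)$, and give rejection the score $0$. Up to a term common to all outputs, risk equals $-1/(2n)$ times the score. At $\mathbf p^{\mathbf z',\pm}$, the class scores under $C_{\mathbf z}$ are

$$z_1'-z_1\pm\frac{K-1}{4K}\qquad\text{and}\qquad z_k'-z_k-\frac12\mp\frac1{4K}\quad(k\ge2).$$

Differences between classes $k,l\ge2$ do not depend on the sign. The difference between class $1$ and another class is a fixed element of $\mathbb Z+\frac12$, plus or minus $\frac14$. So the ranking of the classes never depends on the sign.

If $\mathbf z'\ne\mathbf z$, then $z_k'\ge z_k+1$ for some $k$, because the sums agree. That class has a positive score for both signs, so rejection is not optimal. This proves property 1.

If $\mathbf z'=\mathbf z$, class $1$ wins for the plus sign and rejection wins for the minus sign, each by at least $1/8$. This proves property 2 with $\rho=1/(16n)$.

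For $K=A=2$, use the class weights $(1-z/n,\ z/n)$ and the posteriors $p_1^{z,\pm}=(z\pm\frac14)/n$, for $1\le z<n$. The two risks differ by $p_1-z/n$, so both properties hold with $\rho=1/(4n)$. ∎

Eq. 8 with $d=K-1$ proves Theorem 2(a).

## S.7 Class-Weighted and Taxonomic Costs

**Claim (8)**: For $A=K\ge3$, both families contain configurations with $M=\Theta(n^{K-2})$ and $\rho=\Omega(1/n)$.

**Proof**:

Use the vectors $\mathbf z=(z_1,0,z_3,\dots,z_K)$, where $z_1\in[n]$ and $z_3,\dots,z_K$ are positive integers with sum $n$. There are $n\binom{n-1}{K-3}$ of them. Put

$$\mathbf s^{\mathbf z,\pm}=\mathbf z\pm\tfrac14\boldsymbol\delta_1,\qquad\boldsymbol\tau^{\mathbf z}=\mathbf z+\tfrac12\sum_{k\ge3}\boldsymbol\delta_k .$$

The score vector $\mathbf s^{\mathbf z',\pm}-\boldsymbol\tau^{\mathbf z}$ has entries

$$z_1'-z_1\pm\tfrac14,\qquad0,\qquad z_k'-z_k-\tfrac12\quad(k\ge3).$$

The sign can affect only the comparison between classes $1$ and $2$, and only when $z_1'=z_1$. If also $\mathbf z'\ne\mathbf z$, some class $k\ge3$ has score at least $\frac12$ and beats both. If $\mathbf z'=\mathbf z$, class $1$ wins for the plus sign and class $2$ for the minus sign, each by at least $\frac14$.

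It remains to realize these scores by costs and posteriors. Let $\lambda=1/(Kn)$, so that all entries of $\lambda\mathbf s$ and $\lambda\boldsymbol\tau$ lie in $[0,2/K]$.

**Case (a)**: class weights. Set $w_k=e^{-\lambda\tau_k}$ and $p_k=e^{\lambda s_k}/\sum_le^{\lambda s_l}$. Up to a common term, output $k$ has risk

$$-w_kp_k=-\frac{e^{\lambda(s_k-\tau_k)}}{\sum_le^{\lambda s_l}} .$$

**Case (b)**: taxonomies. Use a star whose edge to class $k$ has length $\ell_k=e^{\lambda\tau_k}/4\le1/2$. Define $\mathbf p$ by

$$1-2p_k=(K-2)\frac{e^{-\lambda s_k}}{\sum_le^{-\lambda s_l}} .$$

The entries of $\mathbf p$ sum to one. They are nonnegative because $(1-2/K)e^{2/K}\le1$. Up to a common term, output $k$ has risk

$$\ell_k(1-2p_k)=\frac{K-2}{4}\cdot\frac{e^{-\lambda(s_k-\tau_k)}}{\sum_le^{-\lambda s_l}} .$$

In both cases, risk is strictly decreasing in the score $s_k-\tau_k$. All exponents are bounded, so a score gap of $\frac14$ gives a risk gap of $\Omega(1/n)$. Both properties follow. ∎

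Eq. 8 with $d=K-2$ proves Theorem 2(b).

## S.8 Three Classes

Pohoata [17, Theorem 1.1] proves the following. For every $\eta>0$ and all sufficiently large $n$, there are points $P_1,\dots,P_n\in[0,1]^2$ and lines $\ell_i\ni P_i$ with $\operatorname{dist}(P_j,\ell_i)\ge n^{-2/3-\eta}$ whenever $i\ne j$.

**Claim (9)**: Any $n$ such point–line pairs with separation $0<\delta\le1$ give an $(\lceil n/2\rceil,\delta/300)$-configuration of $3\times3$ costs with zero diagonal.

**Proof**:

After exchanging the axes if necessary, keep $\lceil n/2\rceil$ pairs whose lines have slopes $\theta_i\in[-1,1]$. Write $P_i=(\xi_i,\zeta_i)$.

Identify a point $(\xi,\zeta)$ with the posterior that has $p_3=\xi/10$ and $p_1-p_2=\zeta/100$. Let $\mathbf p^{j,\pm}$ correspond to $P_j\pm(0,\delta/2)$. Define the affine function

$$F_i(\mathbf p)=\frac{\zeta-\zeta_i-\theta_i(\xi-\xi_i)}{100}.$$

Give the three outputs the scores $u_1=F_i$, $u_2=-F_i$ and $u_3=2p_3-1$. Define $C_i$ by

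$$c_{yk}=\tfrac13\big(u_y(\boldsymbol\delta_y)-u_k(\boldsymbol\delta_y)\big).$$

The values of $F_i$ at the three vertices are within $0.11$ of $1$, $-1$ and $0$. Hence the entries lie in $[0,1]$. Up to a common term, output $k$ has risk $-u_k/3$.

At all the chosen posteriors, $u_3\le-0.8$, so output $3$ is not optimal. For $j\ne i$, the vertical distance from $P_j$ to $\ell_i$ is at least $\delta$. Thus $F_i$ has the same sign at both $\mathbf p^{j,\pm}$, which gives property 1. Finally, $F_i(\mathbf p^{i,\pm})=\pm\delta/200$, which gives property 2. ∎

With $\delta=n^{-2/3-\eta}$, Claim (6) applies whenever $\varepsilon$ is at most a small multiple of $n^{-5/3-\eta}$. Since $\eta$ is arbitrary, this proves Theorem 2(c).

## References

[1] R. Appel, X. Burgos-Artizzu, P. Perona. Improved multi-class cost-sensitive boosting via estimation of the minimum-risk class. arXiv:1607.03547, 2016.

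[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[3] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

[4] O. Beijbom, M. Saberian, D. Kriegman, N. Vasconcelos. Guess-averse loss functions for cost-sensitive multiclass boosting. *ICML*, 2014.

[5] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos, P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[7] A. Cohen, C. Pohoata, D. Zakharov. Lower bounds for incidences. *Inventiones Mathematicae*, 2025.

[8] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

[9] C. Elkan. The foundations of cost-sensitive learning. *IJCAI*, 2001.

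[10] J. Finocchiaro, S. Shah, M. Tambe. Contrasting cost-agnostic and cost-sensitive losses under limited model capacity via $\mathcal H$-consistency. arXiv:2502.19522.

[11] I. Gibbs, R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

[12] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[13] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.

[14] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.

[15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[16] P. Okoroafor, R. Kleinberg, M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[17] C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

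[18] F. Provost, T. Fawcett. Robust classification for imprecise environments. *Machine Learning*, 2001.

[19] S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. *NeurIPS*, 2021.
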